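# On short proofs of two theorems of Rolewicz on α(·)-monotone multifunctions and strongly α(·)-paraconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a continuous, locally strongly $\alpha(\cdot)$-paraconvex function on an open subset of a Banach space with separable dual. Rolewicz proved that $f$ is Fréchet differentiable on a residual set. We derive this from the Hahn–Banach theorem and the fact that a closed set has nowhere dense boundary. We also give a short proof of his theorem on single-valuedness and continuity of an everywhere defined $\alpha(\cdot)$-monotone multifunction outside a weakly angle-small set. Here the values lie in a separable group of Lipschitz functions on a metric space without isolated points. An example shows that the exceptional set in the latter theorem need not be of the first category.

**Keywords:** strongly paraconvex functions, $\alpha(\cdot)$-monotone multifunctions, Fréchet $\Phi$-differentiability, Baire category.

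## 1. Introduction

Let $E$ be a real Banach space with separable dual. By a theorem of Asplund (1968), the Fréchet counterpart of a theorem of Mazur (1933), a continuous convex function on an open convex subset of $E$ is Fréchet differentiable outside a set of the first category. Rolewicz (2002) obtained two extensions, whose terms are recalled below.

**(A)** (Theorem 4.4 there.) Let $\Phi$ be a separable group of Lipschitz functions on a metric space $X$, having the weak monotonicity property. An $\alpha(\cdot)$-monotone multifunction $\Gamma:X\to2^\Phi$ with nonempty values is single-valued and continuous outside a weakly angle-small set.

**(B)** (Theorem 5.11 there.) A continuous, locally strongly $\alpha(\cdot)$-paraconvex function on an open subset of $E$ is Fréchet differentiable on a residual set, and its gradient is norm continuous on that set.

The original proof of (B) has five steps and draws on Rolewicz (1999, 2000, 2001). The function is shown to be locally Lipschitz. Its Clarke subdifferential is identified with its $\alpha(\cdot)$-subdifferential. The latter is shown to be $2\alpha(\cdot)$-monotone. Then (A) is applied, and finally continuity of the subdifferential is converted into differentiability.

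The shortest earlier route known to us starts from the existence of subgradients and uses the porosity argument of Preiss and Zajíček (1984a), carried over to nonconvex functions by Zajíček (1984). One splits the set of points of nondifferentiability into countably many pieces and uses the failure of differentiability to construct balls which miss a given piece. Versions for Asplund spaces and for approximately convex functions can be found in Zajíček (1991, 2008, 2012).

Our proof of (B) needs no such construction. Consider the points at which a fixed functional $\psi$ is a subgradient of $f$, up to a fixed error and within a fixed radius. They form a closed set. Two nearby points of this set can be interchanged in the defining inequality, so $f-\psi$ has a small Lipschitz constant near each interior point. It therefore suffices to discard the boundaries of countably many closed sets. The proof uses no cones, porosity, monotone multifunctions or Clarke subdifferentials, and no preliminary proof of the Lipschitz property.

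Decompositions indexed by a functional, an error and a radius are standard; see the papers just quoted and Zajíček (2023, Theorem 4.1). Interchanging two points is familiar from proofs of Stepanov's theorem. The simplification lies in applying these devices to a closed cover of the whole domain.

The statement of (A) involves cones, and for it we keep the cone estimate of Preiss and Zajíček (1984b), adapted to metric spaces by Rolewicz (1999). The gain here is more modest. We write down the exceptional set explicitly, instead of analysing the oscillation of $\Gamma$, and weak monotonicity is replaced by the absence of isolated points.

Section 2 collects the definitions. Section 3 contains the interchange argument. In Section 4 we prove (A) and correct a category statement which was deduced from it. In Section 5 we prove (B), independently of Section 4.

## 2. α(·)-Φ-subgradients and α(·)-monotonicity

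Throughout, $(X,d)$ is a metric space and $\Phi$ is a family of real-valued Lipschitz functions on $X$. Functions in $\Phi$ which differ by a constant are identified, and $\|\phi\|_L$ denotes the least Lipschitz constant of $\phi$. We use the following conditions from Rolewicz (2002):

**(a)** $\Phi$ is a group under addition.

**(sL)** $\Phi$ has a countable subset $D$ which is dense with respect to $\|\cdot\|_L$.

**(wm)** (*Weak monotonicity.*) $X$ has no isolated points, and there is $k\in(0,1)$ such that
$$\limsup_{y\to x}\frac{|\phi(y)-\phi(x)|}{d(x,y)}\ge k\|\phi\|_L\qquad(x\in X,\ \phi\in\Phi).$$

Fix a nondecreasing function $\alpha:[0,+\infty)\to[0,+\infty]$ with
$$\lim_{t\downarrow0}\alpha(t)/t=0. \tag{2.1}$$
In particular $\alpha(0)=0$.

Let $f:X\to\mathbb R$. An element $\phi\in\Phi$ is an *$\alpha(\cdot)$-$\Phi$-subgradient* of $f$ at $x$ if
$$f(y)-f(x)\ge\phi(y)-\phi(x)-\alpha(d(x,y)) \tag{2.2}$$
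for all $y\in X$. It is a *local* one if (2.2) holds for $y$ near $x$. A function having a (local) $\alpha(\cdot)$-$\Phi$-subgradient at every point is *(locally) $\alpha(\cdot)$-$\Phi$-subdifferentiable*.

An element $\phi\in\Phi$ is a *Fréchet $\Phi$-gradient* of $f$ at $x$ if, for each $\varepsilon>0$,
$$|(f-\phi)(y)-(f-\phi)(x)|\le\varepsilon d(x,y)$$
for $y$ near $x$. Under (a) and (wm) such a gradient is unique, as one sees by applying (wm) to the difference of two of them.

A multifunction $\Gamma:X\to2^\Phi$ is *$\alpha(\cdot)$-monotone* if
$$\phi_z(y)-\phi_z(z)\le\phi_y(y)-\phi_y(z)+\alpha(d(y,z)) \tag{2.3}$$
whenever $\phi_y\in\Gamma(y)$ and $\phi_z\in\Gamma(z)$. A multifunction $\Gamma$ with nonempty values is single-valued and continuous (both upper and lower semicontinuous) at $x$ exactly when $x$ has neighbourhoods $U$ with $\operatorname{diam}\Gamma(U)$ arbitrarily small.

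## 3. Differentiability of locally α(·)-Φ-subdifferentiable functions

THEOREM 3.1 (for Banach spaces compare Zajíček, 1991). *Let $\Phi$ satisfy* (sL), *and let $f:X\to\mathbb R$ be locally $\alpha(\cdot)$-$\Phi$-subdifferentiable. Then $f$ has a Fréchet $\Phi$-gradient at each point outside a set $A$ of the first category. If* (a) *and* (wm) *also hold, the gradient is unique and is continuous on $X\setminus A$ with respect to $\|\cdot\|_L$.*

*Proof.* For $\psi\in D$ and positive integers $n,m$, let $F(\psi,n,m)$ be the set of those $y\in X$ for which
$$(f-\psi)(y)-(f-\psi)(z)\le\frac{d(y,z)}n\quad\text{whenever } d(y,z)<\frac1m. \tag{3.1}$$
By (2.2), $f$ is lower semicontinuous. Hence a point $z$ which violates (3.1) for $y$ does so for all points near $y$, and $F(\psi,n,m)$ is closed. Let $A$ be the union of the boundaries of these countably many closed sets. It is of the first category.

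Let $x\notin A$, and let $\phi$ be a local $\alpha(\cdot)$-$\Phi$-subgradient at $x$. Given $n$, choose $\psi\in D$ with $\|\phi-\psi\|_L<1/n$. By (2.2) and (2.1), for $z$ near $x$,
$$(f-\psi)(x)-(f-\psi)(z)\le\|\phi-\psi\|_L\,d(x,z)+\alpha(d(x,z))\le\frac{d(x,z)}n.$$
So $x$ belongs to some $F(\psi,n,m)$. Since $x\notin A$, this set contains an open neighbourhood $V$ of $x$, which we take of diameter less than $1/m$.

For $y,z\in V$, inequality (3.1) holds both as written and with $y$ and $z$ interchanged. Thus $f-\psi$ is $1/n$-Lipschitz on $V$, and
$$f-\phi\ \text{ is }\ 2/n\text{-Lipschitz on } V. \tag{3.2}$$
As $n$ is arbitrary, $\phi$ is a Fréchet $\Phi$-gradient at $x$.

Finally, assume (a) and (wm). If $\chi$ is a Fréchet $\Phi$-gradient at a point $z\in V$, then (3.2) gives
$$k\|\chi-\phi\|_L\le\limsup_{y\to z}\frac{|(\chi-\phi)(y)-(\chi-\phi)(z)|}{d(y,z)}\le\frac2n.$$
This proves uniqueness and continuity at $x$. ■

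## 4. Continuity of α(·)-monotone multifunctions

For $\chi\in\Phi$, $0<\beta<1$, $z\in X$ and $\varrho>0$, consider the cone
$$K(\chi,\beta,z,\varrho)=\{y: d(y,z)<\varrho,\ \ \chi(y)-\chi(z)\ge\beta\|\chi\|_L\,d(y,z)\}.$$
A set $S$ is *$(\beta,\varrho)$-cone meagre* if arbitrarily near each of its points there is a point $z$ such that $S\cap\operatorname{Int}K(\chi,\beta,z,\varrho)=\emptyset$ for some $\chi\in\Phi$. A countable union of $(\beta,\varrho_j)$-cone meagre sets, with a common $\beta$, is *weakly angle-small*.

THEOREM 4.1 (compare Rolewicz, 2002, Theorem 4.4). *Let $X$ have no isolated points, and let $\Phi$ satisfy* (a) *and* (sL). *Let $\Gamma:X\to2^\Phi$ be $\alpha(\cdot)$-monotone with nonempty values. Then $\Gamma$ is single-valued and continuous at each point outside a weakly angle-small set $A$. The constant $\beta\in(0,1)$ can be prescribed.*

*Proof.* For $\psi\in D$ and $n\ge1$ put
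$$\begin{aligned}
M(\psi,n)&=\{y:\ \|\phi-\psi\|_L<1/n\ \text{ for some }\phi\in\Gamma(y)\},\\
N(\psi,n)&=\{z:\ \|\phi-\psi\|_L>2/(\beta n)\ \text{ for some }\phi\in\Gamma(z)\},
\end{aligned}$$
and let
$$A=\bigcup_{\psi,n}\Big(M(\psi,n)\cap\overline{N(\psi,n)}\Big).$$
Let $x\notin A$. For each $n$, the point $x$ lies in some $M(\psi,n)$, and so it has a neighbourhood $U$ disjoint from $N(\psi,n)$. Then $\operatorname{diam}\Gamma(U)\le4/(\beta n)$. Hence $\Gamma$ is single-valued and continuous at $x$.

Now fix $M=M(\psi,n)$ and $N=N(\psi,n)$, and choose $\varrho_n>0$ with $\alpha(t)\le t/n$ for $t<2\varrho_n$. We show that $M\cap\overline N$ is $(\beta,\varrho_n)$-cone meagre. Subtracting $\psi(y)-\psi(z)$ from both sides of (2.3) gives
$$(\phi_z-\psi)(y)-(\phi_z-\psi)(z)\le\frac2n\,d(y,z) \tag{4.1}$$
for $y\in M$, $\phi_z\in\Gamma(z)$ and $d(y,z)<2\varrho_n$.

For $z\in N$, choose $\phi_z$ so that $\chi=\phi_z-\psi$ satisfies $\beta\|\chi\|_L>2/n$. By (4.1), the cone $K=K(\chi,\beta,z,2\varrho_n)$ contains no point of $M$ except possibly $z$. If $z\notin\operatorname{Int}K$, then $\operatorname{Int}K(\chi,\beta,z,\varrho_n)$ misses $M$.

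Otherwise, since $z$ is not isolated, there are points $w\in K$ arbitrarily near $z$ with $0<d(w,z)<\varrho_n$. Each $y\in K(\chi,\beta,w,\varrho_n)$ satisfies
$$\chi(y)-\chi(z)\ge\beta\|\chi\|_L\big(d(y,w)+d(w,z)\big)>0.$$
Thus $y\in K\setminus\{z\}$, and so $y\notin M$.

In both cases suitable vertices exist arbitrarily near $z$. They therefore exist arbitrarily near every point of $\overline N$. ■

This proves (A). Its consequence for functions is immediate.

COROLLARY 4.2 (Rolewicz, 2002, Theorem 4.11). *Let $\Phi$ satisfy* (a), (sL) *and* (wm), *and let $f$ be $\alpha(\cdot)$-$\Phi$-subdifferentiable. Outside a weakly angle-small set, $f$ has a unique Fréchet $\Phi$-gradient, which is continuous there.*

*Proof.* Let $\Gamma(x)$ be the set of $\alpha(\cdot)$-$\Phi$-subgradients at $x$. Adding two instances of (2.2) shows that $\Gamma$ is $2\alpha(\cdot)$-monotone. For $\phi_x\in\Gamma(x)$ and $\phi_y\in\Gamma(y)$, the same two inequalities give
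$$|(f-\phi_x)(y)-(f-\phi_x)(x)|\le\|\phi_y-\phi_x\|_L\,d(x,y)+\alpha(d(x,y)).$$
So $\phi_x$ is the gradient wherever $\Gamma$ is single-valued and continuous, and Theorem 4.1 applies. ■

The rest of this section is not needed for (A) or (B). Corollaries 4.8 and 4.9 of Rolewicz (2002) pass from (A) to continuity at the points of a residual set, treating weakly angle-small sets as sets of the first category. Under (wm) this step fails, because cones may have empty interior.

EXAMPLE 4.3 Let $X=\{x\in\ell^2:x_i\ge0\text{ for all }i\}$, a complete metric space. Let $\Phi=\ell^2$ act on $X$ by the inner product. Since $X-X=\ell^2$, we have $\|\phi\|_L=\|\phi\|$, and (a) and (sL) hold. From any point of $X$ one can move within $X$ in the directions $\phi^+$ and $\phi^-$. As $\max(\|\phi^+\|,\|\phi^-\|)\ge\|\phi\|/\sqrt2$, condition (wm) holds with $k=1/\sqrt2$.

Take $\alpha\equiv0$, and let $\Gamma(x)$ be the set of subgradients of $f\equiv0$ at $x$. Then $\Gamma$ satisfies (2.3) and $0\in\Gamma(x)$ for every $x$. If $x_i=0$, then $\Gamma(x)$ also contains $-e_i$, where $e_i$ is the $i$-th unit vector. Points with a zero coordinate are dense, so $\operatorname{diam}\Gamma(U)\ge1$ for every nonempty open $U$. Hence $\Gamma$ is single-valued and continuous at no point, and by Theorem 4.1 the whole space $X$ is weakly angle-small.

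Thus Corollary 4.2 does not by itself give Theorem 3.1. The interchange argument also yields a correct category statement for multifunctions.

PROPOSITION 4.4 *Let $\Phi$ satisfy* (a), (sL) *and* (wm), *and let $\Gamma$ be $\alpha(\cdot)$-monotone with nonempty values. There is a set $A$ of the first category such that the restriction of $\Gamma$ to $X\setminus A$ is single-valued and continuous.*

*Proof.* Put $G(\psi,n)=\overline{M(\psi,n)}$, and let $A$ be the union of the boundaries of these sets. For $\psi,\psi'\in D$, inequality (4.1) gives
$$(\psi'-\psi)(y)-(\psi'-\psi)(z)\le\frac3n\,d(y,z)$$
whenever $y\in M(\psi,n)$, $z\in M(\psi',n)$ and $d(y,z)<2\varrho_n$. By continuity this extends to $y\in G(\psi,n)$ and $z\in G(\psi',n)$. Near a common interior point of these two sets we may interchange $y$ and $z$, and then (wm) gives $\|\psi'-\psi\|_L\le3/(kn)$.

Let $x\notin A$ and $\phi_x\in\Gamma(x)$. Choose $\psi\in D$ with $\|\phi_x-\psi\|_L<1/n$, so that $V=\operatorname{Int}G(\psi,n)$ contains $x$. For $z\in V\setminus A$ and $\phi_z\in\Gamma(z)$, choose $\psi'$ in the same way. Then $z$ is a common interior point, and hence $\|\phi_z-\phi_x\|_L\le(2+3/k)/n$. As $n$ is arbitrary, the assertion follows. ■

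## 5. Strongly α(·)-paraconvex functions

Let $\Omega$ be a nonempty open subset of a real Banach space $E\ne\{0\}$. A function $f:\Omega\to\mathbb R$ is *locally strongly $\alpha(\cdot)$-paraconvex* if, for some $C>0$, each point of $\Omega$ is the centre of a ball $U\subset\Omega$ such that
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+C\min[t,1-t]\,\alpha(\|x-y\|) \tag{5.1}$$
for $x,y\in U$ and $0<t<1$. Replacing $\alpha$ by $C\alpha$, we take $C=1$.

Theorem 5.11 of Rolewicz (2002) is printed without a regularity assumption on $f$. A discontinuous linear functional shows that one is needed. We assume only the following.

**(b)** Every nonempty open subset of $\Omega$ contains a ball on which $f$ is bounded above.

This holds for continuous functions and, by Baire's theorem, for lower semicontinuous ones. It is also necessary for the conclusion of (B), since a function which is Fréchet differentiable on a residual set has a dense set of points of continuity. So no generality is lost.

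LEMMA 5.1 *Let $f$ be locally strongly $\alpha(\cdot)$-paraconvex with $C=1$ and satisfy* (b). *Then $f$ is locally $\alpha(\cdot)$-$\Phi$-subdifferentiable for $\Phi=E^*|_\Omega$.*

*Proof.* We use the directional derivative, as in the convex case (compare Luc, Ngai and Théra, 2000). By translation, assume that the point under consideration is $0$ and that $f(0)=0$. Let (5.1) hold on the open ball $U$ about $0$ of radius $r$, where $r$ is so small that $\alpha(r)<+\infty$. Put
$$p(h)=\limsup_{t\downarrow0}\frac{f(th)}t\qquad(h\in E).$$
Then $p$ is positively homogeneous and $p(0)=0$. Taking $x=h$ and $y=0$ in (5.1), we get
$$p(h)\le f(h)+\alpha(\|h\|)\qquad(h\in U). \tag{5.2}$$
In particular $p<+\infty$ on $E$. For $u,v\in E$ and small $t>0$, the midpoint case of (5.1) reads
$$f(t(u+v))\le\tfrac12f(2tu)+\tfrac12f(2tv)+\tfrac12\alpha(2t\|u-v\|).$$
Dividing by $t$ and using (2.1), we obtain $p(u+v)\le p(u)+p(v)$. The case $v=-u$ shows that $p>-\infty$. So $p$ is a finite sublinear functional.

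The Hahn–Banach theorem gives a linear functional $\phi\le p$. By (5.2), $\phi$ satisfies (2.2) at $0$ for all $y\in U$. Moreover $\phi\le f+\alpha(r)$ on $U$. By (b), $\phi$ is therefore bounded above on a ball, and hence continuous. ■

THEOREM 5.2 (Rolewicz, 2002, Theorem 5.11). *Let $E$ be a real Banach space with separable dual, and let $\Omega\subset E$ be open. Let $f:\Omega\to\mathbb R$ be locally strongly $\alpha(\cdot)$-paraconvex and satisfy* (b), *as it does if it is continuous. Then there is a set $A\subset\Omega$ of the first category such that $f$ is Fréchet differentiable at every point of $\Omega\setminus A$, and its gradient is continuous on $\Omega\setminus A$ in the dual norm.*

*Proof.* Take $X=\Omega$ and $\Phi=E^*|_\Omega$. Since $\Omega$ is open, both $\|\phi\|_L$ and the upper limit in (wm) equal the dual norm of $\phi$. Thus (a), (sL) and (wm) hold, and Fréchet $\Phi$-gradients are ordinary Fréchet derivatives. Apply Lemma 5.1 and Theorem 3.1. ■

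The theorem covers *uniformly approximate convex* functions satisfying (b). For such a function and each $\varepsilon>0$ there is $\delta>0$ such that the convexity inequality holds with error $\varepsilon t(1-t)\|x-y\|$ on all segments $[x,y]\subset\Omega$ of length at most $\delta$. Let $\varepsilon(s)\in[0,+\infty]$ be the infimum of the numbers $\varepsilon$ admissible for $\delta=s$. Then $\alpha(s)=s\,\varepsilon(s)$ is nondecreasing and satisfies (2.1) and (5.1).
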